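# Influencing a Polarized Legislature When Some Votes Are Certain

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

How often can rising polarization switch between helping and hurting an interest group? In the network model of Das Chaudhury, Leister and Rai (2023), ideological polarization never does so, provided that every legislator's vote is uncertain. We remove this proviso and keep the rest of the model. If no legislator can become a sure supporter of the interest group, or none can become a sure opponent, its equilibrium expected vote share changes direction at most once as ideological polarization rises. If $k$ legislators can become sure opponents, the vote share has at most $2^k$ peaks. Our main result is that this bound is attained, in a legislature of $O(k)$ members who share a square-root utility for money and are joined by unweighted directed links. Deciding exactly whether a given rise in polarization hurts the interest group is NP-hard. The upper bounds also hold under affective polarization below the threshold imposed in the original model.

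## 1. Introduction

An interest group that pays one legislator also moves the colleagues who want to vote like her. Battaglini and Patacchini (2018) show how such spillovers direct money towards central legislators. Das Chaudhury, Leister and Rai (2023), henceforth DLR2023, add two polarized parties and obtain a simple rule. Greater ideological polarization raises the interest group's expected vote share exactly when its allied party has more total influence in the network. The rule does not depend on the budget or on the current level of polarization.

The rule is derived under *interiority*: every legislator votes for each policy with positive probability. Sufficiently strong polarization violates this assumption, because it makes some votes certain. We ask how much of the rule remains at that point.

Call a legislator a *potential sure supporter* if some feasible investments and some level of polarization in the range under study make her certain to vote with the interest group. Define a *potential sure opponent* in the same way. Either kind of certainty alone does limited damage. Without potential sure supporters, the equilibrium vote share is convex in polarization. Without potential sure opponents, it is concave. In general, with $k$ potential sure opponents it has at most $2^k$ peaks (Proposition 1).

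Our main result is that $2^k$ is the exact worst case for every $k\ge1$ (Proposition 2). The construction uses the specification of Example 1 in DLR2023, where every legislator values a payment $m$ at $\sqrt m$. Links are directed and unweighted, and some cross party lines. The legislature needs only $O(k)$ members, and network effects become arbitrarily weak as $k$ grows. The allied party is the more influential one, so the influence rule would predict a steady gain.

The peaks come from the interest group's response to polarization. The first units of money paid to a sure opponent are wasted, so the group must choose which opponents to court. Polarization makes those opponents harder to move, but it also makes sure supporters cheaper to retain. Each set of courted opponents therefore produces a hump-shaped vote share. We build a network in which all $2^k$ humps have the same height and reach it at different levels of polarization.

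The same network shows that comparing two levels of polarization exactly is NP-hard (Proposition 3). Unless P = NP, no efficiently computable test can replace relative party influence. These are worst-case results, and the differences in vote share behind them are exponentially small. Some such smallness is unavoidable, since $N$ peaks cannot all be deeper than order $1/N$ when network effects are weak. With heterogeneous utilities we attain this depth up to logarithmic factors, using only undirected within-party links and one potential sure supporter (Proposition 4).

Finally, we add affective polarization. The upper bounds hold throughout the range considered in DLR2023, even with cross-party links. Convexity and concavity can fail immediately above that range (Proposition 5).

**Related literature.** The closest work is DLR2023. Its notion of influence builds on the relation between interior equilibria and Bonacich centrality in Ballester et al. (2006). Belhaj et al. (2014) study how bounds on actions alter that relation. Demange (2017) studies targeting under concave and convex responses. The idea that the curvature of responses passes to the equilibrium, which we use in Proposition 1, is standard and also appears in Eisenberg and Noe (2001). With square-root utilities, our budget constraint is the quadratic one of Galeotti et al. (2020).

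Targeting is known to be hard in other models, including supermodular games with binary actions (Como et al., 2020) and allocation problems with S-shaped returns (Udell and Boyd, 2013). The connection between such returns and the choice of a subset is thus familiar. In our main construction, however, legislators differ only in their party and their unweighted links, and the voting equilibrium is unique.

Exponentially many breakpoints are known in parametric optimization (Carstensen, 1983), and Mairal and Yu (2012) find the exact worst case for the Lasso path. Breakpoints need not change the direction of the optimal value, and it is changes of direction that we count. We are not aware of earlier bounds on them in this model.

## 2. Baseline model

There are $n$ legislators in two parties, $F$ and $A$. Each votes for policy $f$ or policy $a$. The interest group and party $F$ favor $f$, and party $A$ favors $a$. Let $s_i=1$ for $i\in F$ and $s_i=-1$ for $i\in A$.

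The network is a matrix $G=[g_{ij}]$ with entries in $\{0,1\}$ and zero diagonal. If $g_{ij}=1$, then $i$ is *susceptible* to $j$: she values voting as $j$ does.

### 2.1. Objective of legislators

Legislator $i$ receives resource-utility $u_i(m_i)$ if she votes for $f$, where $m_i$ is her promised payment. She loses $\sigma\ge0$ by voting against her party, so $\sigma$ measures ideological polarization. She gains $\beta>0$ for each legislator to whom she is susceptible and whose vote matches hers. She also privately observes an independent, uniformly distributed shock to the value of voting for $f$.

We choose units so that shocks lie in $[-1,1]$. In the notation of DLR2023 this sets $\theta=1/2$. We keep the following assumptions from that paper, which allows the functions $u_i$ to differ across legislators.

**[Assumption 1]** We have $\beta n<1$. Each $u_i$ is continuous, strictly increasing and strictly concave. It is twice continuously differentiable for $m>0$, with $u_i'(m)\to\infty$ as $m\to0$.

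Let $q_i$ be the probability that $i$ votes for $f$, and call $y_i=2q_i-1$ her *lean*. Best responses give

$$y_i=\chi\Big(u_i(m_i)+\sigma s_i+\beta\sum_j g_{ij}y_j\Big),\qquad \chi(z)=\max\{-1,\min\{1,z\}\}.\tag{1}$$

Legislator $i$ is a *sure supporter* if $y_i=1$ and a *sure opponent* if $y_i=-1$. Interiority says that neither occurs for any feasible investments. We do not impose it.

### 2.2. Objective of the interest group

The interest group chooses $\mathbf m\ge0$ with $\sum_i m_i\le M$ to maximize its expected vote share

$$Q(\mathbf m,\sigma)=\frac1n\sum_i q_i=\frac12+\frac{Y(\mathbf m,\sigma)}{2n},\qquad Y=\sum_i y_i .$$

Write $Q^*(\sigma)$ and $Y^*(\sigma)$ for the maximized values.

Fix an interval $\Gamma$ of polarization levels. A legislator is a *potential* sure supporter (opponent) on $\Gamma$ if she is a sure supporter (opponent) for some feasible $\mathbf m$ and some $\sigma\in\Gamma$.

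The *number of peaks* of $Q^*$ on $\Gamma$ is the largest $N$ for which there are points $\sigma_0<\dots<\sigma_{2N}$ in $\Gamma$ with

$$Q^*(\sigma_0)<Q^*(\sigma_1)>Q^*(\sigma_2)<\dots>Q^*(\sigma_{2N}).$$

The peaks in such a sequence have *depth* at least $\Delta$ if all consecutive values differ by at least $\Delta$.

## 3. Equilibrium and comparative statics

We begin with a comparison principle. Let $H=\beta G$, and let $\varphi=(\varphi_1,\dots,\varphi_n)$ act on vectors coordinate by coordinate.

**Lemma 1.** *Suppose each $\varphi_i$ is nondecreasing and 1-Lipschitz, and let $\mathbf b\in\mathbb R^n$. Then $\mathbf y=\varphi(\mathbf b+H\mathbf y)$ has a unique solution $\mathbf y^*$. If $\mathbf y\le\varphi(\mathbf b+H\mathbf y)$, then $\sum_i y_i\le\sum_i y_i^*$. The same holds with both inequalities reversed.*

**Proof.** The map $\mathbf y\mapsto\varphi(\mathbf b+H\mathbf y)$ is monotone and is a contraction in the maximum norm. From a vector satisfying either inequality, its iterates converge monotonically to $\mathbf y^*$. ∎

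We call vectors satisfying the two inequalities *subsolutions* and *supersolutions*. By Lemma 1, the voting equilibrium is unique. Subtracting two instances of (1) gives

$$\|\mathbf y-\tilde{\mathbf y}\|_\infty\le\frac{\max_i|u_i(m_i)-\tilde u_i(\tilde m_i)|+|\sigma-\tilde\sigma|+n|\beta-\tilde\beta|}{1-\beta n}.\tag{2}$$

Hence optimal investments exist, and $Q^*$ is continuous in the parameters.

### 3.1. Ideological polarization

The *influence* of legislator $i$ is defined by $I_i=1+\beta\sum_j g_{ji}I_j$. The influence of party $P$ is $I_P=\sum_{i\in P}I_i$. Under interiority, (1) is linear and

$$Y^*(\sigma)=\max_{\mathbf m}\sum_i I_iu_i(m_i)+\sigma(I_F-I_A).\tag{3}$$

This yields Proposition 2 of DLR2023: polarization strictly benefits the interest group if and only if $I_F>I_A$. Without interiority we have the following.

**Proposition 1.** *Fix an interval $\Gamma$.*

**(a)** *If there is no potential sure supporter, then $Q^*$ is convex on $\Gamma$.*

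**(b)** *If there is no potential sure opponent, then $Q^*$ is concave on $\Gamma$.*

**(c)** *If there are $k$ potential sure opponents, then $Q^*$ has at most $2^k$ peaks on $\Gamma$.*

**Proof.** In case (a), the equilibrium also solves (1) with $\chi$ replaced by the convex function $\max\{-1,\cdot\}$. Fix $\mathbf m$. A weighted average of the solutions at two levels of polarization is then a supersolution at the averaged level. By Lemma 1, $Y(\mathbf m,\cdot)$ is convex, and so is its maximum over $\mathbf m$.

For (b) and (c), let $Z$ be any set of potential sure opponents. Put $\varphi_i\equiv-1$ for $i\in Z$ and $\varphi_i=\min\{1,\cdot\}$ otherwise. Let $Y^Z(\mathbf m,\sigma)$ be the total lean when $\varphi_i$ replaces $\chi$ in (1). The functions $\varphi_i$ and $u_i$ are concave and nondecreasing. A weighted average of two solutions is therefore a subsolution at the averaged $(\mathbf m,\sigma)$. Thus $Y^Z$ is jointly concave, and $\max_{\mathbf m}Y^Z$ is concave in $\sigma$.

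Since $\varphi_i\le\chi$, Lemma 1 gives $Y^Z\le Y$. Equality holds when $Z$ is the set of sure opponents at $(\mathbf m,\sigma)$. Hence $Y^*$ is the maximum of $2^k$ concave functions, which proves (b).

If one of these functions attained $Y^*$ at two peaks, then between them $Y^*$ would never fall below the lower of the two. This contradicts the definition of a peak and proves (c). ∎

Combining (a) and (b) with (3) shows that half of the influence rule survives each kind of certainty.

**Corollary 1.** *Let $\Gamma=[0,\bar\sigma]$, and suppose interiority holds for all sufficiently small $\sigma$. If $I_F>I_A$ and there is no potential sure supporter, then $Q^*$ is strictly increasing on $\Gamma$. If $I_F<I_A$ and there is no potential sure opponent, then $Q^*$ is strictly decreasing on $\Gamma$.*

**Example 1.** Let $n=99$, $\beta=0.01$ and $u_i(m)=\sqrt m$. The network consists of four disjoint undirected regular graphs. Party $F$ has 31 members of degree 30 and 27 of degree 10. Party $A$ has 30 members of degree 20 and 11 of degree 0. As $M\to0$, the lean of a legislator of degree $d$ tends to $s_i\min\{1,\sigma/(1-\beta d)\}$. The limiting expected numbers of votes are:

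| $\sigma$ | 0 | 0.7 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|
| $nQ^*$ | 49.5 | 58.525 | 57.6 | 58.55 | 58 |

For small $M$ there are at least two peaks on $[0,1]$. On $[0,0.75]$ there is one peak and no potential sure opponent, so the single reversal allowed by (b) can occur. Exchanging the parties does the same for (a).

### 3.2. A network that attains the bound

The mechanism in Example 1 produces few peaks. To see this, fix $\mathbf m$ and suppose $\beta n\le1/2$. By (2), the network term in (1) changes strictly more slowly than $\sigma$. Each argument of $\chi$ is therefore strictly monotone and crosses each of $\pm1$ at most once. So $Q(\mathbf m,\cdot)$ has at most $2n+1$ linear pieces and at most $n$ peaks.

Once the interest group adjusts its investments, the number of peaks can be exponential in $n$.

**Proposition 2.** *There is an absolute constant $D_0$ such that, for all integers $k\ge1$ and $D\ge\max\{3k,D_0\}$, some legislature with directed links and some budget have the following properties.*

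**(a)** *There are $n\le25D$ legislators, all with $u_i(m)=\sqrt m$, and $\beta n\le25/D$.*

**(b)** *We have $I_F>I_A$, and interiority holds for $\sigma\le1-26/D$.*

**(c)** *On $[0,1)$ there are exactly $k$ potential sure opponents, and $Q^*$ has exactly $2^k$ peaks.*

We describe a slightly more general network, which will also give the hardness result. Let $T_1,\dots,T_k$ be subsets of $\{1,\dots,d\}$ of a common size $\rho\in\{1,3\}$. Let $D\ge\max\{k,3d,D_0\}$, and put $R_j=\{3\nu-1:\nu\in T_j\}$.

Party $A$ consists of $k$ *holdouts* $h_j$, $k$ *mentors* $h_j'$, and $4D$ *elders*. Party $F$ consists of $2D$ *followers* $p_1,\dots,p_D,p_1',\dots,p_D'$ and $J=16D+1$ *loyalists*. The only links are these:

1. For $r<D$, follower $p_r$ is susceptible to $p_{r+1}$, and $p_r'$ to $p_{r+1}'$.
2. Every follower is susceptible to every elder.
3. Both $p_r$ and $p_r'$ are susceptible to $h_j$ when $r\in R_j$.
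4. Follower $p_r$ is susceptible to $h_j'$ when neither $r-1$ nor $r+1$ lies in $R_j$.
5. Holdout $h_j$ is susceptible to her mentor $h_j'$.

Followers $p_r$ and $p'_r$ have influence $P_r=1+\beta+\dots+\beta^{r-1}$. Holdout $h_j$ therefore has influence

$$v_j=1+2\beta\sum_{r\in R_j}P_r .$$

For $S\subseteq\{1,\dots,k\}$, write $v(S)=\sum_{j\in S}v_j$. The next lemma says that, after a change of variable, the vote share measures the distance to the nearest of these subset sums. All constants implicit in $O$, $\Omega$ and $\Theta$ are absolute.

**Lemma 2.** *Let every $u_i(m)=\sqrt m$. There are $\beta\le D^{-2}$, with $\beta=\Theta(D^{-2})$, and $M>0$ such that the following hold.*

**(a)** *Parts (a) and (b) of Proposition 2 are satisfied, and the potential sure opponents on $[0,1)$ are exactly the holdouts.*

**(b)** *There are a number $C$ and a continuous, strictly decreasing map $z\mapsto\sigma(z)$ from $[-1,k+1]$ into $(0,1)$ such that*

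$$C-Y^*(\sigma(z))=\Theta(D^{-3})\cdot\min_S\,(z-v(S))^2.\tag{4}$$

**(c)** *Every $v(S)$ lies in $[0,k+1)$. If $T_j=\{j\}$ for all $j$, these $2^k$ numbers are distinct.*

**Proof outline.** The full proof is in the Appendix. Courting holdout $j$ has two effects. It raises the sum of squared influences, which determines the return to money. It also exposes the interest group to a further loss from polarization. The followers' links make both effects exactly proportional to $v_j$, with factors that do not depend on $j$. Choosing $\beta$ and $M$ suitably then turns the payoff from courting $S$ into a constant minus a perfect square. ∎

**Proof of Proposition 2.** Apply Lemma 2 with $d=k$ and $T_j=\{j\}$. The function $Y^*(\sigma(z))$ equals $C$ at $2^k$ interior points of $[-1,k+1]$ and is smaller everywhere else on that interval. This gives $2^k$ peaks, and Proposition 1(c) excludes any more. ∎

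The parameters are tuned to give the peaks equal heights. Their number depends only on finitely many strict inequalities, so by (2) they survive sufficiently small changes in $\beta$, $M$ and the utilities.

Under interiority, solving one linear system tells us whether polarization helps. Unless P = NP, nothing comparable exists in general.

**Proposition 3.** *Given the parties, a directed network, and rational numbers $\beta$, $M$ and $\sigma_1<\sigma_2$, it is NP-hard to decide whether $Q^*(\sigma_2)<Q^*(\sigma_1)$. This holds even if every $u_i(m)=\sqrt m$, $I_F>I_A$, and $\beta n$ is below any fixed positive constant.*

**Proof.** In the Appendix. ∎

### 3.3. Depth of the peaks

If $\beta n\le1/2$, then (2) shows that $Q^*$ is 1-Lipschitz in $\sigma$. Having $N$ peaks of depth $\Delta$ on $[0,1]$ therefore requires $\Delta\le1/(2N)$. Heterogeneous utilities come close to this limit.

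**Proposition 4.** *For every integer $\ell\ge1$ there is a legislature with $n=3\ell+7$, $\beta n=1/2$, only undirected within-party links, and heterogeneous utilities satisfying Assumption 1 and $u_i(0)=0$, for which the following holds at a suitable budget. On $[0,1-\beta]$ there is exactly one potential sure supporter, and $Q^*$ has at least $N=\binom{2\ell}{\ell}$ peaks of depth at least*

$$\frac{1}{64\,n^5N}=\Omega\Big(\frac1{N\log^5N}\Big).$$

**Proof.** In the Appendix. ∎

The two kinds of certainty thus play different roles. Each additional potential sure opponent at most doubles the bound on the number of peaks. A single potential sure supporter already permits exponentially many.

## 4. Affective polarization

Following DLR2023, suppose a legislator also loses $\alpha>0$ for each member of the other party who votes as she does. The argument of $\chi$ in (1) becomes $u_i(m_i)+\sigma s_i+(H\mathbf y)_i$, where now

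$$H=\beta G-\alpha K.$$

Here $K_{ij}=1$ if $i$ and $j$ belong to different parties, and $K_{ij}=0$ otherwise. We continue to write $I_i$ for influence at $\alpha=0$. DLR2023 assumes that there are no cross-party links and that

$$\alpha<\hat\alpha=1/\max\{I_F,I_A\}.$$

We need only the second restriction. Negative entries in $H$ break the argument given for Lemma 1, because raising one lean can lower another. The comparison of total leans nevertheless remains valid.

**Proposition 5.**

**(a)** *For every network and every $\alpha<\hat\alpha$, the voting equilibrium is unique and Proposition 1 holds.*

**(b)** *For each $k\ge1$, the bound of $2^k$ peaks is attained for all sufficiently small $\alpha>0$.*

**(c)** *Each of Proposition 1(a) and 1(b) fails in a three-member legislature whenever $\hat\alpha<\alpha<\sqrt2\,\hat\alpha$ and the budget is sufficiently small.*

**Proof.** In the Appendix. ∎

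In DLR2023, the threshold $\hat\alpha$ keeps every legislator's influence positive. Parts (a) and (c) show that it also marks how far the convexity and concavity results can be guaranteed.

## 5. Conclusion

Relative party influence determines the effect of ideological polarization when all votes are uncertain. When only one kind of certain vote can occur, the effect reverses at most once. When both can occur, the worst case is exactly $2^k$ peaks for $k$ potential sure opponents, even with identical utilities for money and weak network effects.

Our construction with identical utilities uses directed links, and our construction with undirected links uses heterogeneous utilities. We do not know whether exponentially many peaks can occur with square-root utilities and undirected links together.

## APPENDIX

### Proof of Lemma 2

Throughout, $0\le\beta\le D^{-2}$ and $D_0$ is sufficiently large. The legislature has $n=22D+2k+1\le25D$ members, so $\beta n\le25/D$.

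*Step 1: an identity.* Let $\Pi=\sum_{r=1}^DP_r$, and let $U$ be the set of followers, elders and mentors. For $i\in U$, let $\omega_i$ be her influence when the links from holdouts to mentors are deleted. It equals $P_r$ for $p_r$ and $p_r'$, and $1+2\beta\Pi$ for an elder. For mentor $h_j'$ it equals

$$w_j=1+\beta\Pi-\beta\sum_{r\in R_j}(P_{r-1}+P_{r+1}).$$

Since $\beta P_{r-1}=P_r-1$ and $P_{r+1}=1+\beta P_r$, we have

$$(1+\beta^2)P_r-\beta(P_{r-1}+P_{r+1})=1-\beta .$$

It follows that

$$(1+\beta^2)v_j+2\beta w_j=(1+\beta)^2+2\beta^2\Pi+2\rho\beta(1-\beta)=:\kappa,\tag{5}$$

which does not depend on $j$. Define

$$\gamma=\frac{1+\beta}{\kappa},\qquad c=\sum_{i\in U}s_i\omega_i,\qquad V_0=\sum_{i\in U}\omega_i^2,\qquad V(z)=V_0+\kappa z .$$

*Step 2: the choice of $\beta$ and $M$.* Each of $P_r$, $v_j$, $\kappa$ and $\gamma$ is $1+O(\beta)$. Also $1\le\omega_i\le1+O(\beta D)$ and $|U|=6D+k$. Hence, for $z\in[-1,k+1]$,

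$$5D\le V(z)\le9D,\qquad J<4\gamma^2V(z)<3J.\tag{6}$$

Put $\Psi(\beta)=4\gamma(\gamma V_0+c)$. Then

$$\Psi(\beta)=4\sum_{i\in U}\omega_i(\omega_i+s_i)+O(\beta D).$$

In this sum each follower contributes at least $2$, each mentor at least $0$, and each elder at least $2\beta D$. Therefore

$$16D+32\beta D^2-O(\beta D)\le\Psi(\beta)\le16D+O(\beta D^2).$$

In particular, $\Psi(0)=16D<J<\Psi(D^{-2})$. By continuity we can choose $\beta\in(0,D^{-2})$ with

$$4\gamma(\gamma V_0+c)=J.\tag{7}$$

Any such root will do. The upper bound on $\Psi$ shows that $\beta=\Theta(D^{-2})$. Set

$$E=\frac{\beta}{1+\beta},\qquad M=JE^2 .$$

Write $x_i=\sqrt{m_i}$. The budget constraint is $\sum_ix_i^2\le M$, so $0\le x_i\le5\beta\sqrt D$.

*Step 3: which votes can be certain.* For $\sigma\le1-26/D$, every argument of $\chi$ has absolute value at most $\sigma+5\beta\sqrt D+\beta n<1$. This gives interiority. Since $1\le I_i\le1/(1-\beta n)\le2$, we also have $I_F\ge18D+1>12D\ge I_A$.

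Now take any $\sigma\in[0,1)$. Mentors and elders have lean $x_i-\sigma\in(-1,1)$. Members of $F$ have lean at least $-\beta n>-1$. At $\mathbf m=0$, each holdout is a sure opponent once $\sigma\ge1/(1+\beta)$. This proves part (a).

From here on, write $\sigma=1/(1+\beta)+t$ with $E/2<t<E$, and put $e=E-t=1-\sigma$. Every member of $A$ then has lean at most $-1/2$. The argument of $\chi$ for a follower is thus at most

$$\sigma+5\beta\sqrt D+\beta-2\beta D<1 .$$

So every member of $U$ has an interior lean for all feasible investments. With $z^+=\max\{z,0\}$, a loyalist has lean $1-(e-x_i)^+$, and holdout $h_j$ has lean

$$-1+\big(x_{h_j}+\beta x_{h_j'}-(1+\beta)t\big)^+ .$$

Solving the linear equations along the two chains of followers gives

$$Y=\sum_{i\in U}\omega_i(x_i+\sigma s_i)+\sum_jv_jy_{h_j}+\sum_{\text{loyalists}}y_i .$$

A sum of positive parts is the maximum of the sums over subsets. Hence

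$$Y=C_0+ct+\max_S\Big\{\sum_i\omega_i^Sx_i-\sum_{\text{loyalists}}(e-x_i)^+-(1+\beta)t\,v(S)\Big\},\tag{8}$$

where $C_0=c/(1+\beta)+J-\sum_jv_j$. For $j\in S$, the vector $\omega^S$ gives weight $v_j$ to $h_j$ and weight $w_j+\beta v_j$ to $h_j'$. It gives weight $\omega_i$ to every other $i\in U$, and zero to everyone else. By (5),

$$\sum_i(\omega_i^S)^2=V_0+\sum_{j\in S}v_j\big[(1+\beta^2)v_j+2\beta w_j\big]=V(v(S))=:V_S .$$

*Step 4: optimal investments for a given $S$.* We have $0\le v(S)\le k(1+O(\beta))<k+1$, so (6) applies to $V_S$. Let $\mu=\sqrt{(M-Je^2)/V_S}$. Since $e<E/2$, we have $M-Je^2\ge3Je^2$. Together with $V_S\le3J$, this gives $\mu\ge e$.

For all $x\ge0$ and all $\omega$,

$$\omega x\le\frac{\mu\omega^2}{2}+\frac{x^2}{2\mu},\qquad -(e-x)^+\le\frac{x^2-e^2}{2\mu}.$$

The second inequality is immediate for $x\ge e$, and follows from $e+x\le2\mu$ for $x<e$. Apply the first to non-loyalists and the second to loyalists. The budget constraint then gives

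$$\sum_i\omega_i^Sx_i-\sum_{\text{loyalists}}(e-x_i)^+\le\frac{\mu V_S}{2}+\frac{M-Je^2}{2\mu}=\sqrt{V_S(M-Je^2)} .$$

Equality holds when $x_i=e$ for loyalists and $x_i=\mu\omega_i^S$ for everyone else. These investments cost exactly $M$.

Now $M-Je^2=Jt(2E-t)$ and $(1+\beta)v(S)=\gamma(V_S-V_0)$. Maximizing (8) over investments therefore yields

$$Y^*=C_0+\max_S\Big\{\sqrt{V_SJt(2E-t)}-\gamma tV_S+t(\gamma V_0+c)\Big\}.\tag{9}$$

*Step 5: completing the square.* Define

$$t(z)=\frac{2JE}{J+4\gamma^2V(z)},\qquad \sigma(z)=\frac1{1+\beta}+t(z).$$

This map is continuous and strictly decreasing, and (6) gives $E/2<t(z)<E$. At $t=t(z)$ we have $J(2E-t)=4\gamma^2tV(z)$. The square root in (9) thus equals $2\gamma t\sqrt{V_SV(z)}$. By (7),

$$t(\gamma V_0+c)=\frac{Jt}{4\gamma}=\frac{JE}{2\gamma}-\gamma tV(z).$$

With $C=C_0+JE/(2\gamma)$, equation (9) becomes

$$Y^*(\sigma(z))=C-\gamma\,t(z)\min_S\Big(\sqrt{V_S}-\sqrt{V(z)}\Big)^2 .$$

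Here $t(z)=\Theta(D^{-2})$, and by (6),

$$\Big(\sqrt{V_S}-\sqrt{V(z)}\Big)^2=\frac{\kappa^2(v(S)-z)^2}{\big(\sqrt{V_S}+\sqrt{V(z)}\big)^2}=\Theta(D^{-1})\,(v(S)-z)^2 .$$

This proves part (b).

*Step 6: separation of the subset sums.* For an integer $\ell$ and a vector $\mathbf N\in\{0,\dots,k\}^d$, put

$$\zeta(\ell,\mathbf N)=\ell\Big(1+\frac{2\rho\beta}{1-\beta}\Big)-\frac2{1-\beta}\sum_{\nu=1}^dN_\nu\beta^{3\nu}.$$

Since $P_r=(1-\beta^r)/(1-\beta)$, we have $v(S)=\zeta(|S|,\mathbf N(S))$, where $N_\nu(S)$ counts the indices $j\in S$ with $\nu\in T_j$. We claim that

$$(\ell,\mathbf N)\ne(\ell',\mathbf N')\quad\Longrightarrow\quad|\zeta(\ell,\mathbf N)-\zeta(\ell',\mathbf N')|\ge\beta^D.\tag{10}$$

If $\ell\ne\ell'$, the difference is at least $1-O(k\beta^3)\ge1/2$. Otherwise, let $\nu$ be the first coordinate where $\mathbf N$ and $\mathbf N'$ differ. The difference is then at least

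$$2\beta^{3\nu}\Big(1-\frac{k\beta^3}{1-\beta^3}\Big)\ge\beta^{3d}\ge\beta^D .$$

When $T_j=\{j\}$, the vector $\mathbf N(S)$ determines $S$. With the bound on $v(S)$ in Step 4, this proves part (c). ∎

### Proof of Proposition 3

We reduce from Exact Cover by 3-Sets, which is NP-complete (Garey and Johnson, 1979). An instance consists of triples $T_1,\dots,T_k\subseteq\{1,\dots,d\}$ with $d=3\ell$. It asks whether some $\ell$ of the triples partition $\{1,\dots,d\}$. We may assume $1\le\ell\le k$.

Apply Lemma 2 with $\rho=3$ and $D=\max\{k,3d,D_0\}$. Increasing $D_0$ puts $\beta n$ below any prescribed constant. Set

$$z_1=\zeta(\ell,(1,\dots,1)),\qquad z_2=-\beta^{2D},\qquad \sigma_1=\sigma(z_1),\qquad\sigma_2=\sigma(z_2).$$

Then $-1<z_2<0<z_1<k+1$, so $\sigma_1<\sigma_2$. The subset sum nearest to $z_2$ is $v(\emptyset)=0$. By (4),

$$C-Y^*(\sigma_2)=\Theta(D^{-3}\beta^{4D}).$$

If an exact cover exists, then $z_1$ is a subset sum and $Y^*(\sigma_1)=C$. If none exists, (4) and (10) give $C-Y^*(\sigma_1)=\Omega(D^{-3}\beta^{2D})$. Thus $Y^*(\sigma_2)<Y^*(\sigma_1)$ exactly when a cover exists. In either case the two values differ by at least $2^{-O(D\log D)}$.

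It remains to make the parameters rational. The quantities $\Psi$, $E$, $M$, $\sigma_1$ and $\sigma_2$ are explicit rational functions of $\beta$ and can be evaluated in polynomial time. Bisection on $[0,D^{-2}]$, using $D^2$ steps, gives a positive rational $\tilde\beta$ within $2^{-D^2}$ of a root of (7). Compute the budget and the two levels of polarization from $\tilde\beta$. The inequalities $\sigma_1<\sigma_2$ and $I_F>I_A$ still hold, since they do not use (7).

On $[0,D^{-2}]$, the denominators in these formulas are bounded away from zero. The derivatives of $\sqrt M=\sqrt JE$, $\sigma_1$ and $\sigma_2$ with respect to $\beta$ are therefore bounded by a polynomial in $D$. Rescaling investments to the new budget and applying (2), each value of $Y^*$ changes by at most $D^{O(1)}2^{-D^2}$. For large $D_0$ this preserves the comparison. ∎

### Proof of Proposition 4

Party $A$ has $2\ell$ holdouts, two hubs, and two further members who are linked only to each other. Each holdout is linked to both hubs. Party $F$ has $\ell+3$ isolated members. One of them is the loyalist, indexed by $0$. Set

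$$\beta=\frac1{2n},\qquad\eta=\frac{2\beta}{1-\beta}<\frac12,\qquad\bar t=\frac{\beta}{12\ell},\qquad\varepsilon=\frac{\eta\bar t}{2^{2\ell+1}} .$$

Consider $\sigma=\sigma_0+t$, where $\sigma_0=1-3\beta/2$ and $0\le t\le\bar t$. Let $M=\eta(1-\sigma_0)+\ell\beta/4$. For $j=1,\dots,2\ell$, let $\pi_j=\beta/4+2^j\varepsilon$, which is at most $\beta/2$.

We first use the utilities

$$u_j(m)=\Big(\pi_j+\frac\beta2\Big)\min\Big\{\frac m{\pi_j},1\Big\}$$

for holdouts, $u_0(m)=m/\eta$ for the loyalist, and zero for everyone else. We restore Assumption 1 at the end.

The voting equilibrium is as follows:

- Each hub has lean $-1$.
- Holdout $j$ has lean $-1+(u_j(m_j)-\beta/2-t)^+$, which is at most $-1+\beta/2$.
- Each member of the linked pair has lean $-\sigma/(1-\beta)$.
- The loyalist has lean $1-(\pi_0-m_0)^+/\eta$, where $\pi_0=\eta(1-\sigma)$.
- Every other member of $F$ has lean $\sigma$.

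Only the hubs need checking. The argument of $\chi$ for a hub is at most $-\sigma-2\beta+\beta^2<-1$, as required.

Since $\pi_j\le\beta/2$ and $\eta<1/2$, we have

$$u_j(m_j)-\beta/2\le\pi_j-2(\pi_j-m_j)^+,\qquad y_0\le1-2(\pi_0-m_0)^+ .$$

Let $S$ be the set of holdouts who are not sure opponents, and write $\pi(S)=\sum_{j\in S}\pi_j$. Put $B=M-\pi_0=\ell\beta/4+\eta t$. The budget constraint implies

$$\sum_{j\in S\cup\{0\}}(\pi_j-m_j)^+\ge(\pi(S)-B)^+ .$$

Also $\pi(S)-2(\pi(S)-B)^+=B-|B-\pi(S)|$. The linked pair and the $\ell+2$ ordinary members of $F$ have total lean $(\ell-\eta)\sigma$. Adding all leans gives

$$Y\le C+(\ell-|S|)t-|B-\pi(S)|,\tag{11}$$

where $C=-1-2\ell+(\ell-\eta)\sigma_0+\ell\beta/4$.

If $|S|\ne\ell$, then $|B-\pi(S)|\ge\beta/4-\eta\bar t$, and (11) gives $Y\le C-\beta/8\le C-\varepsilon$. If $|S|=\ell$, then

$$Y\le C-\Big|\eta t-\varepsilon\sum_{j\in S}2^j\Big| .$$

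Hence $Y^*\le C-\varepsilon$ whenever $\eta t$ is an odd multiple of $\varepsilon$.

Conversely, suppose $\eta t=\varepsilon\sum_{j\in S}2^j$ for some $S$ of size $\ell$. Paying $\pi_j$ to each $j\in S\cup\{0\}$ is then feasible and gives $Y=C$. These are $N$ distinct even multiples of $\varepsilon$, and the adjacent odd multiples lie in $[0,\eta\bar t]$. So $Q^*$ has $N$ peaks of depth at least

$$\frac\varepsilon{2n}\ge\frac1{32\,n^4\,4^\ell}\ge\frac1{32\,n^5N}.$$

Here we used $\eta\ge2\beta$, $\ell\le n/3$ and $N\ge4^\ell/(2\ell+1)$.

Finally, for small $\tau>0$, replace each $\min\{m,\pi_j\}$ by

$$\tfrac12\Big(m+\sqrt{\pi_j^2+\tau^2}-\sqrt{(m-\pi_j)^2+\tau^2}\Big),$$

and add $\tau\sqrt m$ to every utility. The new utilities vanish at zero and satisfy Assumption 1. They converge uniformly on $[0,M]$ to the old ones as $\tau\to0$. By (2), the peaks keep at least half their depth when $\tau$ is small.

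For small $\tau$ and $\sigma\le1-\beta$, the argument of $\chi$ is below $1$ for everyone except the loyalist. She can be made a sure supporter at $\sigma_0$, so she is the only potential one. ∎

### Proof of Proposition 5

*Part (a).* The proof of Proposition 1 uses $H$ only through Lemma 1. It therefore suffices to prove that lemma for $H=\beta G-\alpha K$.

Let $\mathbf I=(I_1,\dots,I_n)^\top$. Since $\alpha<\hat\alpha$, every coordinate of $\alpha K\mathbf I$ is below $1$. Thus, in every coordinate,

$$(\beta G+\alpha K)^\top\mathbf I=\mathbf I-\mathbf 1+\alpha K\mathbf I<\mathbf I .$$

The map $\mathbf y\mapsto\varphi(\mathbf b+H\mathbf y)$ is therefore a contraction in the norm $\sum_iI_i|y_i|$. It has a unique fixed point $\mathbf y^*$, which is continuous in $\mathbf b$ and $\alpha$.

For any $\mathbf y$, put $\mathbf r=\varphi(\mathbf b+H\mathbf y)-\mathbf y$. Each $\varphi_i$ is nondecreasing and 1-Lipschitz, so there is a diagonal matrix $\Lambda$ with entries in $[0,1]$ such that

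$$\mathbf y^*-\mathbf y=\Lambda H(\mathbf y^*-\mathbf y)+\mathbf r .$$

For $0\le\boldsymbol\xi\le\mathbf I$ we have

$$0\le\mathbf 1-\alpha K\mathbf I\le\mathbf 1+H^\top\Lambda\boldsymbol\xi\le\mathbf 1+\beta G^\top\mathbf I=\mathbf I .$$

By Brouwer's theorem, some $\boldsymbol\xi\ge0$ satisfies $\boldsymbol\xi=\mathbf 1+H^\top\Lambda\boldsymbol\xi$. Consequently,

$$\mathbf 1^\top(\mathbf y^*-\mathbf y)=(\boldsymbol\xi^\top-\boldsymbol\xi^\top\Lambda H)(\mathbf y^*-\mathbf y)=\boldsymbol\xi^\top\mathbf r .$$

This is nonnegative for a subsolution and nonpositive for a supersolution, as required.

*Part (b).* Take the legislature of Proposition 2 and the compact interval $\Gamma=[0,\sigma(-1)]$. At $\alpha=0$, the leans of all non-holdouts are bounded away from $-1$, uniformly over $\Gamma$ and all feasible investments. By continuity, this property and the $2^k$ peaks persist for small $\alpha$. There are then at most $k$ potential sure opponents, and part (a) shows that there are exactly $k$.

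*Part (c).* Take the empty network with two members in $F$ and one in $A$, and let $u_i(m)=\sqrt m$. Then $\hat\alpha=1/2$. Fix $1/2<\alpha<1/\sqrt2$. Substituting the responses of the members of $F$ into that of the member of $A$ gives a contraction with modulus $2\alpha^2<1$. The equilibrium is therefore unique and continuous in investments.

At $M=0$ and small $\sigma$, the individual leans in the two parties are

$$y_F=\frac{(1+\alpha)\sigma}{1-2\alpha^2},\qquad y_A=-\frac{(1+2\alpha)\sigma}{1-2\alpha^2}.$$

The total lean has slope $1/(1-2\alpha^2)>2$. The member of $A$ becomes a sure opponent while $y_F$ is still below $1$. Just beyond that point $y_F=\sigma+\alpha$, and the slope falls to $2$.

So on a small compact interval around this point, $Y^*$ is not convex, although there is no potential sure supporter. Both facts persist for small $M>0$. Exchanging the parties changes the sign of every lean at $M=0$. This gives a failure of concavity with no potential sure opponent. ∎
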